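\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\bd}{\bar{d}}
\newcommand{\Clip}{\mathtt{Clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\tin}{\theta^{\mathrm{in}}}
\newcommand{\tout}{\theta^{\mathrm{out}}}

\title{TD Learning under Adversarial Delays and Corruption:\\ Near-Optimal Finite-Time Rates in Nearly Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

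\begin{document}
\maketitle

\begin{abstract}
We consider TD learning with linear function approximation, and stochastic approximation more generally, when the updates come from one Markov trajectory and reach the learner through an adversary. The adversary inspects each update, overwrites an $\eps$ fraction of them, and delays any of them, subject only to an average delay $\bd$. We ask: \textit{What do these perturbations cost together, and how much memory is needed to pay no more than that?} We show that the minimax squared error after $T$ steps is, up to logarithmic factors,
$$\frac{\sigma^2}{\beta^2}\Big(\eps+\frac{\tau D+\bd}{T}\Big),$$
whenever the bracket is logarithmically smaller than the inverse condition number. Here $\beta$ is the contraction rate, $\tau$ the mixing time, $\sigma^2$ the noise level in a single direction, and $D$ the effective dimension. Thus the three costs add, and neither corruption nor delay is multiplied by the dimension, the mixing time, or the condition number. The limiting error as $T\to\infty$ is optimal up to a universal constant. Our algorithm makes one pass, performs no projection, and stores polylogarithmically many vectors.
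\end{abstract}

\section{Introduction}
Temporal-difference (TD) learning~\cite{sutton} estimates the value function of a policy from a single trajectory. With $K$ features, it stores one vector and spends $O(K)$ operations per transition. It is the basic example of stochastic approximation (SA) with Markovian noise, and it is well understood when every update arrives at once and intact. In a networked system, updates can be late or wrong, and their fate can depend on their content. Mitra~\cite{mitra} observed that stochastic gradient descent (SGD) is known to tolerate many such perturbations, raised the question of whether TD methods do, and proposed to treat them all as one disturbance controlled by induction. In this paper we determine the joint cost of delays, corruption and Markovian sampling.

\textbf{Related Work.} Tsitsiklis and Van Roy~\cite{tvr} proved that linear TD learning converges. Finite-time rates under Markovian sampling were obtained with a projection in~\cite{bhandari} and without one in~\cite{srikant,mitra}. Recent papers reduce the knowledge needed to set the step-size~\cite{lee1,lee2,li}. None of these finite-time bounds covers delayed or corrupted updates.

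Delayed SGD has a sharp theory~\cite{arjevani,stich}, including bounds in terms of the average delay or the number of workers~\cite{cohen,koloskova,mishchenko}. It concerns gradients, independent samples, and delays that do not react to the noise in an update. For Markovian SA, the closest work is~\cite{adibi}. It gives a rate governed by the maximum delay, and an adaptive scheme whose Markovian rate is slowed by a factor of the average delay.

For corruption, the closest work is by Maity and Mitra~\cite{maity}; see~\cite{maityQ} for Q-learning. In~\cite{maity}, only rewards are corrupted, at independent random times, and a scalar robust estimator is applied to each coordinate of the stored history. Dimension-free error for independent data is achieved by spectral filtering~\cite{dkk,dhl}, which can be run inside gradient descent~\cite{prasad,sever} but stores the data. The streaming filter of~\cite{dkpp} uses nearly linear memory, but needs about $K^2/\eps$ samples drawn independently from one fixed contaminated distribution. This leaves the following question: \emph{Can an algorithm with nearly the resources of TD be optimally robust to delays and corruption on a Markov trajectory?}

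\textbf{Our Contribution.} We show that it can. Theorem~\ref{thm:main} attains the rate displayed in the abstract, and Theorem~\ref{thm:lower} shows that no algorithm, whatever its memory, improves any of its three terms. The upper bound needs $\eps+\bd/T$ to be small relative to the inverse condition number, and this too is necessary. The result can be summarized as follows: \emph{an average delay of $\bd$ costs as much as $\bd$ corrupted updates in the entire run.} To the best of our knowledge, this is new even for SGD with independent samples.

The main difficulty is that late updates can be neither ignored nor applied naively. Ignoring them lets the adversary choose which samples are used. Applying them creates a cross term between a stale update and the motion of the iterate in the meantime, and that motion can be large because the TD field rotates. We use three devices. First, the learner pauses whenever more than $2\bd$ updates are outstanding. Second, time is arranged in a binary tree, and the displacement over each subtree is shrunk slightly when the subtree ends. The shrinkage dissipates enough energy to absorb the cross term at every time scale. Third, sums of updates are computed by a streaming filter that has the effect of clipping all directions at once. An induction in the spirit of~\cite{mitra} then keeps the iterates bounded.

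\textbf{Motivation and Applications.} Content-dependent delays need no malicious agent: an unusual transition may simply take longer to simulate or transmit. Likewise, a faulty sensor corrupts features as well as rewards. Section~\ref{sec:app} specializes our result to TD learning in which whole transitions are corrupted, and to the nonlinear SA setting of~\cite{mitra}. The powers of the logarithm in our bounds are large, so the theorem describes what is achievable and is not yet a practical prescription.

\section{Background on TD Learning and the Perturbation Model}
\label{sec:model}
We write $\|\cdot\|$ for the Euclidean and operator norms and $[n]=\{1,\dots,n\}$. The notation $O(\cdot)$ hides only universal constants. Let $\{X_t\}$ be a Markov chain with stationary distribution $\pi$ and arbitrary initial state. Given update directions $g(\theta;X)\in\R^K$, the goal of SA is to find the root $\theta^*$ of $\bar g(\theta)\triangleq\E_{\pi}[g(\theta;X)]$.

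\textbf{The \texttt{TD}(0) Algorithm.} Here $X_t=(s_t,s_{t+1},r_t)$ is a transition and its reward under a fixed policy. With features $\|\phi(s)\|\le1$ and discount factor $\gamma\in(0,1)$,
\begin{equation}
g(\theta;X_t)=\big(r_t+\gamma\ip{\phi(s_{t+1})}{\theta}-\ip{\phi(s_t)}{\theta}\big)\phi(s_t),
\label{eq:td}
\end{equation}
and $\theta^*$ solves the projected Bellman equation. \texttt{TD}(0) repeatedly adds a small multiple of~\eqref{eq:td} to its parameter. We place an adversary between these directions and the learner.

\begin{definition}\label{def:adv}
At each step $t=0,\dots,T-1$, the learner posts a parameter $\vartheta_t$. This generates a message with time stamp $t$ and content $g(\vartheta_t;X_t)$, which is delivered at the end of step $t+d_t$, where $d_t\in\{0,1,\dots,\infty\}$. An $(\eps,\bd)$-adversary, with $0\le\eps\le1$ and $0\le\bd\le T$, replaces the contents of at most $\eps T$ messages by arbitrary vectors and chooses the delays subject to $\sum_t\min\{d_t,T\}\le\bd T$. Its actions at step $t$ may depend on the model, the algorithm, and $(X_i,\vartheta_i)_{i\le t}$. It does not see future samples or the learner's private random numbers, and it does not change time stamps or the evolution of the chain.
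\end{definition}

Put $\eps_0\triangleq\eps+\bd/T$. We make three assumptions.

\begin{assumption}\label{as:mix}
For an integer $\tau\ge1$, the law of $X_\tau$ is within $1/4$ of $\pi$ in total variation, from every initial state.
\end{assumption}

\begin{assumption}\label{as:drift}
For some $\beta>0$ and all $\theta$, $\psi(\theta)\triangleq\ip{\theta^*-\theta}{\bar g(\theta)}\ge\beta\|\theta-\theta^*\|^2$.
\end{assumption}

\begin{assumption}\label{as:noise}
There are $\sigma>0$, $\ell\ge\beta$ and $D\ge1$ such that, with $\nu(\theta)^2\triangleq\sigma^2+\ell\psi(\theta)$,
$$\E_\pi\big[\ip{u}{g(\theta;X)}^2\big]\le\nu(\theta)^2,\qquad \Prob_\pi\big(\|g(\theta;X)\|^2>D\nu(\theta)^2\big)\le\eps_0$$
for all $\theta$ and all unit vectors $u$.
\end{assumption}

The first inequality bounds the noise in each direction and lets it grow with the distance to $\theta^*$. The second defines the effective dimension $D$. If $\eps_0>0$, it follows from the first with $D=\max\{1,K/\eps_0\}$, and for light-tailed noise $D$ is at most about $K$. We call $\kappa\triangleq\ell/\beta$ the condition number. The learner knows the constants above and a point $\theta_{\rm init}$ with $\|\theta_{\rm init}-\theta^*\|\le R_0$. Memory and time are counted in real numbers and arithmetic operations.

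\section{Algorithm and Convergence Analysis}
\label{sec:analysis}
Fix $\delta\in(0,1/2)$ and let $q\triangleq\lceil C_0\ln(KT/\delta)\rceil$, where $C_0$ is a sufficiently large universal constant. We first record the tool that we use to add up messages. Its proof is in the Appendix.

\begin{lemma}\label{lem:clip}
There is an integer $B$ with $128\le B=O(q^{28})$ for which the following holds. Given $M>0$, a randomized procedure reads $n=Bm\le T$ vectors $x_t\in\R^K$, in $B$ blocks of length $m$, and returns a vector $\Clip_M(x)$. It makes one pass and uses $Kq^{O(1)}$ memory and time per vector. For each fixed input, with probability at least $1-\delta/(2T)$,
$$\Big\|\Clip_M(x)-\sum_t x_t^\circ\Big\|\le30\max\{bM,\,V/M\}$$
simultaneously for all $b,V\ge0$ and all sequences $x^\circ$ that differ from $x$ in at most $b$ positions and satisfy $\sum_{t\in\mathrm{block}}x^\circ_tx_t^{\circ\top}\preceq(V/B)\Id$ in every block.
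\end{lemma}

Shorter inputs are padded with zeros, which require no work.

\textbf{The Algorithm.} Let $c\in(0,1)$ be a small universal constant, fixed in the proof of Theorem~\ref{thm:bounded}. Until then, constants hidden in $O(\cdot)$ do not depend on $c$. Set $\Gamma\triangleq2B^2q^4$ and
\begin{equation}
\beps\triangleq\eps+\Gamma\Big(\frac{\tau D+\bd}{T}+\min\Big\{\eps,\sqrt{\bd/T}\Big\}\Big).
\label{eq:beps}
\end{equation}
For the upper bound we assume that
\begin{equation}
\kappa\,\beps\,\log_2\Big(2+\frac{\beta R_0}{\sigma\sqrt{\beps}}\Big)\le\frac{c^2}{4}.
\label{eq:small}
\end{equation}
Let $m$ be the largest multiple of $q\tau$ not exceeding $\beps T/(B^2q^2)$, and let $n\triangleq Bm$.

\emph{Blocks and batches.} A block consists of $q\tau$ idle steps, $m$ query steps, and possibly some waiting steps. Only messages generated at query steps are used or counted. From its last query step on, the block closes as soon as a step ends with at most $2\bd$ messages outstanding. A message is \emph{prompt} if it is delivered by the time its own block closes, and \emph{late} otherwise. A batch consists of $B$ consecutive blocks in which the same parameter is posted.

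\emph{Epochs.} Let $R_j\triangleq2^{-j}R_0$, and let $J$ be the largest $j\ge0$ with $R_j\ge2\sigma\sqrt{\beps}/(c\beta)$, or $J=0$ if there is none. Starting at $\theta_{\rm init}$, we run epochs $j=0,\dots,J-1$, each from the output of the previous one, and call the final point $\hat\theta$. Epoch $j$ has radius $R=R_j$ and weight $w_j=(1/J+2^{j-J})/4$. It has $N=2^H$ batches, where $N$ is the largest power of two not exceeding $w_jT/(2n)$, and it uses
$$a=\frac{\beps}{w_j},\qquad\alpha=\frac{32}{\beta N},\qquad M=\frac{c\beta R}{a},\qquad p=1-\frac1H.$$

\emph{The tree.} The batches of an epoch are the leaves of a complete binary tree. We identify a node $I$ with its set of leaves and write $h(I)$ for its height, so leaves have height $0$. A late message generated in batch $k$ and delivered during batch $k'$ is assigned to the lowest common ancestor of $k$ and $k'$. Messages delivered after their epoch has ended are ignored. Let
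$$\hat g_I\triangleq\tfrac1n\Clip_{BqM}(\text{late messages assigned to }I).$$
If $I$ is a leaf, we add to $\hat g_I$ the vector $\frac1n\Clip_M(\text{prompt messages of }I)$, whose input blocks are the blocks of the batch. Each call to $\Clip$ uses fresh randomness.

A node maps an input $\tin_I$ to an output $\tout_I$. A leaf $k$ posts $\theta_k\triangleq\tin_k$ during its batch and returns $\theta_k+\alpha\hat g_k$. A node with children $I',I''$ runs $I'$ from $\tin_I$, runs $I''$ from $\tout_{I'}$, and returns
\begin{equation}
\tout_I=\tin_I+p\big(\tout_{I''}-\tin_I\big)+\alpha p^{h(I)}\hat g_I.
\label{eq:update}
\end{equation}
The epoch runs the root from its starting point and outputs $\frac1N\sum_k\theta_k$. Only the current leaf and its ancestors are active at any time, so the memory used is $Kq^{O(1)}$.

We begin the analysis with the consequences of these parameter choices.

\begin{lemma}\label{lem:par}
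The algorithm stops within $T$ steps, and $m\ge\beps T/(2B^2q^2)\ge q^2(\tau D+\bd)$. In every epoch,
$$\beps\le a\le1,\qquad aN\ge\frac{\beps T}{4n}\ge\frac{Bq^2}{4},\qquad 2\le H\le q-1,\qquad\alpha\le\frac{a}{\beta q^2}.$$
Moreover $a\ell\le c^2\beta$ and $a\sigma^2\le c^2\beta^2R^2$, and hence
\begin{equation}
R\,\nu(\theta)^2/M\le c\big(\beta R^2+\psi(\theta)\big)\quad\text{for all }\theta.
\label{eq:absorb}
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:beps}, $\beps T/(B^2q^2)\ge2q^2(\tau D+\bd)$, and rounding down loses at most a factor of two. Next, $a\le4\beps\min\{J,2^{J-j}\}$. Since $J$ is at most the logarithm in~\eqref{eq:small}, we get $a\ell\le c^2\beta$ and $a\le1$. Since $R\ge2^{J-j}\cdot2\sigma\sqrt{\beps}/(c\beta)$, we get $a\sigma^2\le c^2\beta^2R^2$. Also $w_j\ge\beps$ and $n\le\beps T/(Bq^2)$, so $N$ is well defined and $N\ge w_jT/(4n)$. The bounds on $aN$, $H$ and $\alpha$ follow.

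As $\sum_jw_j\le1/2$, there are at most $T/2$ idle and query steps. Every waiting step follows a step that ends with more than $2\bd$ messages outstanding. The number outstanding, summed over the $T$ steps, is at most $\bd T$. So there are fewer than $T/2$ waiting steps.
\end{proof}

Fix an epoch and write $\Delta_k=\theta_k-\theta^*$, $\psi_k=\psi(\theta_k)$, $\nu_k=\nu(\theta_k)$. For a query step $t$ of batch $k$, define the reference vector $x_t^\circ$, and let $y_k$ be the average over the batch:
$$x_t^\circ\triangleq g(\theta_k;X_t)\,\mathbf 1\{\|g(\theta_k;X_t)\|^2\le D\nu_k^2\},\qquad y_k\triangleq\frac1n\sum_{t\in\text{batch }k}x_t^\circ.$$
Call a message \emph{altered} if its content differs from $x_t^\circ$. Let $nA_I$ be the number of altered messages generated in $I$, with late ones counted $Bq$ times. Let $e_I\triangleq\hat g_I-\frac1n\sum x_t^\circ$, where the sum is over the messages from which $\hat g_I$ is computed. The next lemma contains all the probabilistic reasoning of this section.

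\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, the following hold in every epoch and for every node $I$.
\begin{enumerate}
\item[(a)] Every block of batch $k$ satisfies $\sum_{t\in\mathrm{block}}x_t^\circ x_t^{\circ\top}\preceq6m\nu_k^2\,\Id$.
\item[(b)] $\sum_{U\subseteq I}\|e_U\|\le30MA_I+360\sum_{k\in I}\nu_k^2/M$, where $U$ ranges over nodes, and $A_{\rm root}\le32aN$.
\item[(c)] If $\|\Delta_k\|\le3R$ for all $k\in I$, then
$$2\alpha\sum_{k\in I}\ip{\Delta_k}{y_k-\bar g(\theta_k)}\le\frac{cR^2}{H}+O(\alpha R)\sum_{k\in I}\Big(aM+\frac{\nu_k^2}{M}\Big).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Include the random numbers of both players in the initial $\sigma$-field. Closing times are then stopping times of the chain. After $q\tau$ steps from any state, the chain is within $2^{-q}$ of $\pi$ in total variation~\cite{levin}.

(a) Condition on the past at the start of a block, and split its query steps into $q\tau$ residue classes of size $m'=m/(q\tau)\ge qD$. The samples in one class are within $m'2^{-q}$ in total variation of independent draws from $\pi$. The matrix Chernoff bound~\cite{tropp} states that independent positive semidefinite $K\times K$ matrices with $\|Y_i\|\le L$ and $\|\sum\E Y_i\|\le\mu$ satisfy $\Prob(\|\sum Y_i\|\ge6\mu)\le K2^{-6\mu/L}$. Take $L=D\nu_k^2$ and $\mu=m'\nu_k^2$. Summing over classes, (a) fails for the block with conditional probability at most $2KT2^{-q}$.

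(b) Nothing computed inside a call to $\Clip$ is used before its input is complete. The input is therefore independent of that call's randomness, and Lemma~\ref{lem:clip} holds for all of the at most $T$ calls with probability at least $1-\delta/2$. Given (a), take $V=6n\nu_k^2$ for the prompt messages of leaf $k$, and $V=6Bn\sum_{k\in U}\nu_k^2$ for the late messages assigned to $U$. The latter number at most $n$: at an internal node, they were all outstanding when its left child ended. Each leaf lies in at most $q$ nodes, which gives the first inequality.

The fraction $f_k\in[0,1]$ of batch $k$ that is truncated in the definition of $x^\circ_t$ has conditional mean at most $\eps_0+2^{-q}$. Since $e^f\le1+2f$ on $[0,1]$, we have $\sum_kf_k\le2N(\eps_0+2^{-q})+q$ except with probability $e^{-q}$. The epoch then has at most $nA^\circ$ altered messages, where $A^\circ=2\eps_0T/n+2q\le16aN$. It remains to count the late ones with weight $Bq$. If $\eps^2\le\bd/T$, then $\beps\ge\Gamma\eps_0$, so $BqA^\circ\le16aN$. Otherwise $\beps^2\ge\Gamma^2\bd/T$. Each block has at most $2\bd$ late messages, so they contribute at most $2Bq\bd N/m\le4B^3q^3\bd N/(\beps T)\le aN$.

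(c) Obtain $y_k'$ from $y_k$ by zeroing the blocks that violate (a). Then $\|y_k'\|\le\sqrt6\nu_k$. Let $\E_k$ denote conditioning on the past at the start of batch $k$. By the Cauchy--Schwarz inequality and Assumption~\ref{as:noise}, truncation moves the stationary mean by at most $\nu_k\sqrt{\eps_0}$. Non-stationarity and zeroing add at most $\sqrt D\nu_k(2+2KT)2^{-q}\le\nu_k/\sqrt T$, where we used $D\le T$. Hence
$$\|\E_ky_k'-\bar g(\theta_k)\|\le2\nu_k\sqrt a\le aM+\nu_k^2/M.$$
The martingale differences $\xi_k=2\alpha\ip{\Delta_k}{y_k'-\E_ky_k'}\mathbf 1\{\|\Delta_k\|\le3R\}$ obey the predictable bound $|\xi_k|\le30\alpha R\nu_k$. By Hoeffding's lemma, $\exp\sum_{k\in I}(\lambda\xi_k-450\lambda^2\alpha^2R^2\nu_k^2)$ has mean at most one. Take $\lambda=qH/(cR^2)$ and use $qH\alpha\le a/\beta$. Except with probability $e^{-q}$,
$$\sum_{k\in I}\xi_k\le\frac{cR^2}{H}+450\,\alpha R\sum_{k\in I}\frac{\nu_k^2}{M}.$$
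Given (a), this proves (c). The $O(T)$ failure events other than those of $\Clip$ have total probability at most $\delta/2$.
\end{proof}

From now on we work on this event. Let $\Phi(\theta)\triangleq\|\theta-\theta^*\|^2$. Unrolling~\eqref{eq:update} gives $\tout_I-\tin_I=\alpha p^{h(I)}\sum_{U\subseteq I}\hat g_U=v_I-u_I$, where
$$v_I\triangleq\alpha p^{h(I)}\Big(\sum_{k\in I}y_k+\sum_{U\subseteq I}e_U\Big),\qquad u_I\triangleq\frac{\alpha p^{h(I)}}{n}\sum_{t\in O_I}x_t^\circ,$$
and $O_I$ is the set of messages generated in $I$ that are outstanding when $I$ ends. Thus $v_I$ is the displacement with the missing messages added back. Since $|O_I|\le2\bd$, Lemma~\ref{lem:good}(a) and the Cauchy--Schwarz inequality give
\begin{equation}
\|u_I\|^2\le\frac{12\alpha^2\bd}{n}\sum_{k\in I}\nu_k^2\le\frac{12\alpha^2}{q^2}\sum_{k\in I}\nu_k^2.
\label{eq:u}
\end{equation}
This holds however the adversary selects $O_I$, and it does not involve the dimension.

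The quantity we track is
$$G_I\triangleq\Phi(\tin_I+v_I)-\Phi(\tin_I)+\|v_I\|^2/H.$$
Let $I$ have children $I',I''$, and put $\theta=\tin_I$. As $\tin_{I''}=\theta+v_{I'}-u_{I'}$,
\begin{align}
\Phi(\theta+v_{I'}+v_{I''})-\Phi(\theta)
&=\big[\Phi(\theta+v_{I'})-\Phi(\theta)\big]+\big[\Phi(\tin_{I''}+v_{I''})-\Phi(\tin_{I''})\big]+2\ip{u_{I'}}{v_{I''}}\nonumber\\
&\le G_{I'}+H\|u_{I'}\|^2+G_{I''}.
\label{eq:merge}
\end{align}
The last term of $G_{I''}$ has absorbed the cross term caused by delays. The shrinkage in~\eqref{eq:update} restores that term one level up. Indeed, $v_I=pz$ with $z=v_{I'}+v_{I''}+\alpha p^{h(I)-1}e_I$, and
$$\Phi(\theta+pz)-\Phi(\theta)=p\big[\Phi(\theta+z)-\Phi(\theta)\big]-p(1-p)\|z\|^2.$$
Because $p(1-p)\|z\|^2\ge\|v_I\|^2/H$, we obtain
\begin{equation}
\boxed{\,G_I\le p\Big[\Phi\big(\theta+v_{I'}+v_{I''}+\alpha p^{h(I)-1}e_I\big)-\Phi(\theta)\Big].\,}
\label{eq:rec}
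\end{equation}
Unrolling~\eqref{eq:merge} and~\eqref{eq:rec} will produce
$$F_I\triangleq2\alpha p^{h(I)}\sum_{k\in I}\ip{\Delta_k}{y_k}+4\alpha^2\sum_{k\in I}\|y_k\|^2+\sum_{U\subseteq I}\big(H\|u_U\|^2+10\alpha R\|e_U\|\big).$$
Its terms represent the drift with its Markovian noise, the variance, the delays, and the corruption. Call a node $I$ \emph{bounded} if $\|\Delta_k\|\le3R$ for all $k\in I$.

\begin{lemma}\label{lem:F}
If $c$ is small enough, there are numbers $b_I\ge0$, summing to at most $R^2$ over any $H$ or fewer disjoint nodes, such that every bounded node satisfies $F_I\le b_I-\frac\alpha4\sum_{k\in I}\psi_k$.
\end{lemma}
\begin{proof}
We have $\ip{\Delta_k}{\bar g(\theta_k)}=-\psi_k$ and $1/4\le p^{h(I)}\le1$. By $\|y_k\|^2\le6\nu_k^2$ and~\eqref{eq:u}, the variance and delay terms total $O(\alpha^2)\sum_{k\in I}\nu_k^2$. Also $\alpha\le a/\beta\le R/M$. So Lemma~\ref{lem:good}(b,c) gives
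$$F_I\le-\frac\alpha2\sum_{k\in I}\psi_k+\frac{cR^2}{H}+O(\alpha R)\Big(M(a|I|+A_I)+\sum_{k\in I}\frac{\nu_k^2}{M}\Big).$$
Now use~\eqref{eq:absorb}, $\alpha\beta=32/N$ and $\alpha RM=32cR^2/(aN)$:
$$F_I\le-\Big(\frac12-O(c)\Big)\alpha\sum_{k\in I}\psi_k+O(c)R^2\Big(\frac{|I|}{N}+\frac{A_I}{aN}+\frac1H\Big).$$
Let $b_I$ be the last term. Its bracket sums to at most $34$ over any $H$ or fewer disjoint nodes.
\end{proof}

We can now carry out the induction.

\begin{theorem}\label{thm:bounded}
(\textbf{Boundedness and Contraction}) There is a universal $c>0$ such that the following holds on the event of Lemma~\ref{lem:good}. If an epoch starts within $R$ of $\theta^*$, then $\|\Delta_k\|\le3R$ for all its batches, and its output is within $R/2$ of $\theta^*$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:good}(b) and~\eqref{eq:absorb}, $\alpha R\|e_I\|\le O(c)(R^2+\alpha\sum_{k\in I}\psi_k)$. Fix $c$ so small that Lemma~\ref{lem:F} holds and
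\begin{equation}
\alpha\sum_{k\in I}\psi_k\le40R^2\quad\Longrightarrow\quad\alpha\|e_I\|\le R.
\label{eq:e}
\end{equation}
We first show, by induction on the height, that every bounded node satisfies
\begin{equation}
G_I+H\|u_I\|^2\le F_I.
\label{eq:claim}
\end{equation}
For a leaf $k$, $\psi_k\le3R\nu_k$ implies $\psi_k\le3R\sigma+9\ell R^2$. By Lemma~\ref{lem:par}, $\alpha\psi_k\le12R^2$, so $\alpha\|e_k\|\le R$. Then~\eqref{eq:claim} follows from
$$G_k\le2\alpha\ip{\Delta_k}{y_k}+6\alpha R\|e_k\|+4\alpha^2\|y_k\|^2+4\alpha^2\|e_k\|^2.$$
For an internal node, $\theta=\tin_I$ is the parameter posted at its first leaf, so $\Phi(\theta)\le9R^2$. By~\eqref{eq:merge}, the induction hypothesis and Lemma~\ref{lem:F},
$$0\le\Phi(\theta+v_{I'}+v_{I''})\le\Phi(\theta)+F_{I'}+F_{I''}\le10R^2-\frac\alpha4\sum_{k\in I}\psi_k.$$
Thus $\theta+v_{I'}+v_{I''}$ is within $4R$ of $\theta^*$, and~\eqref{eq:e} applies. Now~\eqref{eq:rec} gives $G_I\le p(F_{I'}+F_{I''})+9\alpha R\|e_I\|$. The factor $p$ turns the first sums of $F_{I'}$ and $F_{I''}$ into that of $F_I$, and their other terms are nonnegative. This proves~\eqref{eq:claim}.

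Next we use induction on time. For a bounded node, Young's inequality and~\eqref{eq:claim} give
$$\Phi(\tout_I)\le\Big(1+\frac1H\Big)\Big(\Phi(\tin_I+v_I)+H\|u_I\|^2\Big)\le\Big(1+\frac1H\Big)\big(\Phi(\tin_I)+b_I\big).$$
Suppose all leaves before $k$ are bounded. They form at most $H$ maximal complete subtrees. The first starts from the starting point of the epoch, each of the others starts from the output of the previous one, and the last returns $\theta_k$. Hence $\Phi(\theta_k)\le(1+1/H)^H\cdot2R^2\le9R^2$, and leaf $k$ is bounded.

Finally, at the root, $0\le\Phi(\tin_{\rm root}+v_{\rm root})\le2R^2-\frac\alpha4\sum_k\psi_k$. By Assumption~\ref{as:drift}, $\frac1N\sum_k\Phi(\theta_k)\le8R^2/(\alpha\beta N)=R^2/4$. Convexity of $\Phi$ finishes the proof.
\end{proof}

Our main result follows by chaining the epochs.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:mix}--\ref{as:noise} and condition~\eqref{eq:small} hold. Against every $(\eps,\bd)$-adversary, with probability at least $1-\delta$,
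$$\|\hat\theta-\theta^*\|^2\le O\Big(\frac{\sigma^2}{\beta^2}\Big)\Big[\eps+\Gamma\Big(\frac{\tau D+\bd}{T}+\min\Big\{\eps,\sqrt{\bd/T}\Big\}\Big)\Big],$$
where $\Gamma=\mathrm{polylog}(KT/\delta)$. The algorithm uses $K\,\mathrm{polylog}(KT/\delta)$ memory and $KT\,\mathrm{polylog}(KT/\delta)$ operations.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:bounded}, epoch $j$ starts within $R_j$ of $\theta^*$ and ends within $R_{j+1}$. Hence $\|\hat\theta-\theta^*\|\le R_J\le4\sigma\sqrt{\beps}/(c\beta)$. Each message enters at most one call to $\Clip$, and at most $H+2$ calls are open at once.
\end{proof}

The square bracket is at most $(1+\Gamma)(\eps+(\tau D+\bd)/T)$, and it tends to $\eps$ as $T\to\infty$ with the other parameters fixed. The next result, proved in the Appendix, shows that this is optimal.

\begin{theorem}\label{thm:lower}
Let $8\le D\le K$, $\tau\le T$, and $\beta^2R_0^2\ge\sigma^2(\eps_0+\tau D/T)$. For every algorithm, there are an instance satisfying Assumptions~\ref{as:mix}--\ref{as:noise}, with $\|\theta_{\rm init}-\theta^*\|\le R_0$, and an $(\eps,\bd)$-adversary such that, with probability at least $1/7$,
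$$\|\hat\theta-\theta^*\|^2\ge\Omega\Big(\frac{\sigma^2}{\beta^2}\Big)\Big(\eps+\frac{\tau D+\bd}{T}\Big).$$
If $\kappa(\eps+\bd/T)\ge8$, the right-hand side can be replaced by $R_0^2$.
\end{theorem}

\begin{remark}
Up to logarithmic factors, condition~\eqref{eq:small} asks for $\eps\lesssim1/\kappa$, $T\gtrsim\kappa\bd$ and $T\gtrsim\kappa\tau D$. By Theorem~\ref{thm:lower}, the first two are necessary to improve on the initial guess. We make no such claim for the third, which does not involve the adversary.
\end{remark}

\begin{remark}
Our proof gives $\Gamma=O(q^{60})$, almost entirely because of Lemma~\ref{lem:clip}. If $\eps=0$ and the norm bound in Assumption~\ref{as:noise} holds for every $X$, one can replace $\Clip$ by a plain sum and take $B=128$. Then $e_I=0$, and the same proof gives $\Gamma=O(q^4)$ with $O(K\log T)$ memory.
\end{remark}

The argument has three steps.
\begin{itemize}
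\item \textbf{Step 1.} Waiting converts a bound on the average delay into a bound on the number of missing messages, which gives~\eqref{eq:u}.
\item \textbf{Step 2.} Shrinking at every scale makes missing messages enter only through $\|u_I\|^2$, at the order of the ordinary variance term.
\item \textbf{Step 3.} The error of $\Clip$ is linear in the number of altered messages. It therefore does not matter how the adversary spreads them over an epoch.
\end{itemize}

\textbf{Comments on our analysis.} Bounding a disturbance under an inductive hypothesis on past iterates is the idea of~\cite{mitra}. We apply it along each sample path and over a tree. The vectors $v_I$ are a form of the virtual iterates in~\cite{stich,koloskova,mishchenko}, and the last two of these papers also exploit the number of outstanding updates. The shrinkage is Krasnosel'ski\u{\i}--Mann averaging, known in machine learning as Lookahead~\cite{lookahead} and used to damp rotation in~\cite{chavdarova}. Its use at every dyadic scale to absorb delayed messages appears to be new.

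Lemma~\ref{lem:clip} follows the filtering principle of~\cite{dkk,dhl} and the sketch switching of~\cite{bjwy}. Its dyadic bound on triangular truncation is classical~\cite{kp}, and a related bound is used for adversarial streaming PCA in~\cite{price}. Regarding an ordered matrix product as a function of a complex step-size is inspired by~\cite{sbt} and by Landau--Kolmogorov inequalities. For online PCA in linear memory against oblivious inputs, see~\cite{opca}.

\section{Applications of our Analysis}
\label{sec:app}
$\bullet$ \textbf{TD Learning with Corrupted and Delayed Transitions.} Overwriting the reward and both feature vectors of a transition alters one message, so this is covered by Definition~\ref{def:adv}. Let $\omega>0$ and $\lambda$ be the smallest and largest eigenvalues of $\Sigma=\E_\pi[\phi(s)\phi(s)^\top]$. Write $Z_\theta$ for the scalar TD error in~\eqref{eq:td}, $f_v=\ip{\phi(s)-\gamma\phi(s')}{v}$, and $V_\theta(s)=\ip{\phi(s)}{\theta}$. Choose $\zeta>0$ and $\mathsf k,\chi\ge1$ such that, under $\pi$ and for all $v,\theta$:
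\begin{enumerate}
\item[(i)] $\E[Z_{\theta^*}^2\mid s]\le\zeta^2$;
\item[(ii)] $\E[Y^4]\le\mathsf k(\E[Y^2])^2$ for $Y=\ip{\phi(s)}{v}$ and for $Y=f_v$;
\item[(iii)] $\Prob(Z_\theta^2>\chi\E[Z_\theta^2])\le\eps_0$.
\end{enumerate}

\begin{corollary}\label{cor:td}
Assumptions~\ref{as:drift} and~\ref{as:noise} hold with $\beta=\omega(1-\gamma)$, $\sigma^2=2\lambda\zeta^2$, $\ell=4\mathsf k\lambda$ and $D=\chi/\lambda$. Hence, under Assumption~\ref{as:mix} and~\eqref{eq:small}, with probability at least $1-\delta$,
$$\|V_{\hat\theta}-V_{\theta^*}\|_{L^2(\pi)}^2\le O\Big(\frac{\lambda^2}{\omega^2}\cdot\frac{\zeta^2\,\beps}{(1-\gamma)^2}\Big).$$
\end{corollary}
\begin{proof}
Let $v=\theta-\theta^*$. Then $Z_\theta=Z_{\theta^*}-f_v$ and $\psi(\theta)=\E[\ip{\phi(s)}{v}f_v]$. Stationarity gives $\psi(\theta)\ge(1-\gamma)v^\top\Sigma v$ and $2\psi(\theta)=\E[f_v^2]+(1-\gamma^2)v^\top\Sigma v$. For a unit vector $u$, (i), (ii) and the Cauchy--Schwarz inequality yield
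$$\E[\ip{u}{\phi(s)}^2Z_\theta^2]\le2\lambda\zeta^2+2\mathsf k\lambda\E[f_v^2]\le\sigma^2+\ell\psi(\theta).$$
Also $\|g\|^2\le Z_\theta^2$ and $\E[Z_\theta^2]\le2\zeta^2+4\psi(\theta)\le\nu(\theta)^2/\lambda$, so (iii) gives the value of $D$. Now apply Theorem~\ref{thm:main} and $v^\top\Sigma v\le\lambda\|v\|^2$.
\end{proof}

For example, suppose $\lambda\asymp\omega\asymp1/K$, $\mathsf k$ is constant and $\chi$ is at most logarithmic. Up to logarithms, the squared error is $\zeta^2(1-\gamma)^{-2}(\eps+(\tau K+\bd)/T)$, provided $\eps\lesssim1-\gamma$ and $T\gtrsim(\tau K+\bd)/(1-\gamma)$. The corruption and delay terms are unavoidable even with one feature: the first construction in the proof of Theorem~\ref{thm:lower} is \texttt{TD}(0) with $\phi\equiv1$ and random rewards.

$\bullet$ \textbf{Nonlinear Stochastic Approximation.} The setting of~\cite[Section 4]{mitra} covers variants of Q-learning and strongly convex optimization. It includes Assumption~\ref{as:drift} and the growth bound $\|g(\theta;X)\|\le L(\|\theta\|+\sigma_0)$. Assumption~\ref{as:noise} then holds with $D=1$, $\ell=2L^2/\beta$ and $\sigma^2=2L^2(\sigma_0+\|\theta^*\|)^2$. Theorem~\ref{thm:main} therefore gives a rate governed by the sum $\tau+\bd$, for unbounded and content-dependent delays, without using Lipschitz continuity of $g$. Our lower bound uses rare large updates, so we do not claim optimality within this smaller class.

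\section{Conclusion}
We determined, up to logarithmic factors, the joint cost of Markovian sampling, adversarial delays and adversarial corruption in contractive SA, and attained it in nearly linear memory. Several questions remain.
\begin{enumerate}
\item Can the powers of the logarithm in Lemma~\ref{lem:clip} be reduced enough to make the full method practical?
\item Our algorithm needs bounds on the problem constants. Which of them can be learned along the way?
\item What memory is required if the adversary can read the learner's random numbers?
\item We did not treat biased compression with error feedback~\cite{mitraEF}. Does its cost also add to the three terms found here?
\end{enumerate}

\appendix
\section{Omitted Proofs}
We need three auxiliary results to prove Lemma~\ref{lem:clip}. Throughout, $q\ge\log_2(KT)+5$.

\begin{lemma}\label{lem:poly}
Let $k\ge1$ be an integer, and let $f$ be a real polynomial whose coefficients are at most $2^k$ in absolute value.
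(a) If $|f|\le2$ on $[-1/2,0]$, then $|f'(0)|\le12k^2$.
(b) If $|f(\mathrm iy)|\le2$ for real $|y|\le1/2$, then $|f'(0)|\le6k$.
\end{lemma}
\begin{proof}
Let $f_k$ be the truncation of $f$ to degree $k$. Then $|f-f_k|\le1$ for $|z|\le1/2$. A real polynomial of degree at most $k$, bounded by $1$ on $[-1,1]$, has derivative at most $k^2$ on that interval (Markov's inequality) and at most $k$ at the origin (Bernstein's inequality). After rescaling, apply the first to $f_k$ and the second to $y\mapsto\operatorname{Im}f_k(\mathrm iy)$.
\end{proof}

\begin{lemma}\label{lem:thin}
There is an online rule with $q$ counters that reads scores $\hat c_1,\dots,\hat c_m\ge0$ and keeps a subset of total score at most $1/2$. If $\mathcal G\subseteq[m]$ has total score at most $\varrho\le1/(8q)$, then at most $16q\varrho(m-|\mathcal G|)$ elements of $\mathcal G$ are discarded.
\end{lemma}
\begin{proof}
Keep scores at most $1/(4m)$ and discard scores above $1$. The rest fall into at most $q$ classes $(2^{-i},2^{1-i}]$. Keep such a score if the running total of its class, including itself and discarded scores, is at most $1/(4q)$. The kept total is at most $1/2$.

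Suppose class $i$ discards anything. Its elements outside $\mathcal G$ then total at least $1/(8q)$, so their number $b_i$ is at least $2^i/(16q)$. The class has at most $2^i\varrho\le16q\varrho b_i$ elements of $\mathcal G$. Sum over $i$.
\end{proof}

For a matrix polynomial $P(z)=\sum_iP_iz^i$, write $\tn{P}^2=\sum_i\|P_i\|_F^2$. A \emph{sketch} is a matrix $\Xi$ with $q$ columns and independent $\mathcal N(0,1/q)$ entries. If $P$ is independent of $\Xi$, then
\begin{equation}
\tfrac12\tn P^2\le\tn{P\Xi}^2\le2\tn P^2
\label{eq:sketch}
\end{equation}
except with probability $2e^{-q/11}$. Indeed, for $P\ne0$ the ratio $\tn{P\Xi}^2/\tn P^2$ is a convex combination of $\chi^2_q/q$ variables, and by convexity it obeys their Chernoff bounds. Below, every sketched polynomial is independent of its sketch, and there are at most $nq^{O(1)}$ of them. So with probability at least $1-\delta/(2T)$ all of them satisfy~\eqref{eq:sketch}. We work on this event.

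\begin{lemma}\label{lem:coarse}
Let $r=576q^6$, $\rho=1024qr^2$ and $\mu>0$. Call $\mathcal G\subseteq[m]$ \emph{tame} if $\sum_{t\in\mathcal G}x_tx_t^\top\preceq\mu\,\Id$. There is a rule that keeps or discards each of $x_1,\dots,x_m$ on arrival, using $Kq^{O(1)}$ memory and time per vector, whose kept set $S$ satisfies
$$\sum_{t\in S}x_tx_t^\top\preceq\rho\mu\,\Id,\qquad|\mathcal G\setminus S|\le m-|\mathcal G|\quad\text{for every tame }\mathcal G.$$
\end{lemma}
\begin{proof}
First discard every vector with $\|x_t\|^2>\mu$; no tame set contains one. The remaining vectors satisfy $\sum x_tx_t^\top\preceq\Lambda\,\Id$ with $\Lambda=m\mu$. They pass through at most $q$ phases in series, each of which halves $\Lambda$, until $\Lambda\le\rho\mu$. We describe one phase, with $\Lambda>\rho\mu$ and previously discarded vectors replaced by zero.

Let $\mathbf X$ have rows $x_t^\top$, and let $L$ be the lower triangular matrix with $L+L^\top=\mathbf X\mathbf X^\top/(q\Lambda)$. Write $\Pi_S$ for the coordinate projection onto $S$. Recursive bisection splits the lower triangle into the diagonal and $\lceil\log_2m\rceil$ families of rectangles, where the rectangles in one family have disjoint rows and disjoint columns. Restricting a matrix to one family does not increase its norm. Hence $\|\Pi_SL\|\le\|\Pi_S\mathbf X\|\|\mathbf X\|/\Lambda$, and so
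\begin{equation}
\|L\|\le1,\qquad\|\Pi_{\mathcal G}L\|^2\le\mu/\Lambda\quad\text{for tame }\mathcal G.
\label{eq:tri}
\end{equation}

\emph{The rule.} Set $S_0=[m]$ and $P^{(0)}=\Id$. For $l=1,\dots,r$, layer $l$ draws a fresh sketch $\Xi_l$ and gives index $t$ the score
$$\hat c_t=\frac{4r}{m}\,\tn{\text{row }t\text{ of }LP^{(l-1)}\Xi_l}^2.$$
Let $S_l$ consist of the elements of $S_{l-1}$ kept by the rule of Lemma~\ref{lem:thin}, and put
$$P^{(l)}(z)=\Pi_{S_l}\Big(\Id+\frac{2z}{\sqrt r}L\Big)P^{(l-1)}(z).$$
All these matrices are lower triangular. If $Y$ has rows $Y_t$, then row $t$ of $LY$ is
$$\frac1{q\Lambda}\Big(x_t^\top\sum_{t'<t}x_{t'}Y_{t'}+\tfrac12\|x_t\|^2Y_t\Big).$$
It thus suffices to store $\sum_{t'<t}x_{t'}Y_{t'}$ for $Y=P^{(i)}\Xi_l$, $i<l\le r$. These are $K\times q$ matrix polynomials of degree at most $r$. When $x_t$ arrives, we draw row $t$ of each sketch and process the layers in order.

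\emph{The bound is halved.} By Lemma~\ref{lem:thin} and~\eqref{eq:sketch}, $\tn{\Pi_{S_l}LP^{(l-1)}}^2\le m/(4r)$. Hence $\tn{P^{(l)}}\le\tn{P^{(l-1)}}+\sqrt m/r$, and $\tn{P^{(l)}}\le2\sqrt m$ for all $l$. Let $\Lambda'=\|\sum_{t\in S_r}x_tx_t^\top\|$, and choose a unit vector $y$ supported on $S_r$ with $\|\mathbf X^\top y\|^2=\Lambda'$. The polynomial $f(z)=y^\top P^{(r)}(z)y$ has coefficients at most $2\sqrt m\le2^q$. Every $\Pi_{S_l}$ fixes $y$, so
$$f'(0)=2\sqrt r\,y^\top Ly=\sqrt r\,\Lambda'/(q\Lambda).$$
Since $L+L^\top\succeq0$ and $\|L\|\le1$, we have $\|\Id-sL\|^2\le1+s^2$ for $s\ge0$. Thus $|f|\le(1+1/r)^{r/2}\le2$ on $[-1/2,0]$. Lemma~\ref{lem:poly}(a) gives $\Lambda'\le12q^3\Lambda/\sqrt r=\Lambda/2$.

\emph{Few tame vectors are lost.} By~\eqref{eq:sketch} and~\eqref{eq:tri}, a tame $\mathcal G$ has total score at most $\varrho=32r\mu/\Lambda\le1/(8q)$ in each layer. The phase therefore discards at most $512qr^2(\mu/\Lambda)(m-|\mathcal G|)$ of its elements. The sum of $\mu/\Lambda$ over all phases is at most $2/\rho$.
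\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:clip}.} Let $B=q^2\rho^2$. By rescaling, assume $M=1$. For each power of two $v$ with $1/8\le v\le2n$, we run the following filter in parallel.

Pass each block through Lemma~\ref{lem:coarse} with $\mu=v/B$. Put $\eta=\sqrt B/(\rho v)$ and $Q^{(0)}=\Id_K$, and draw independent $K\times q$ sketches $\Xi_1,\dots,\Xi_B$. For a surviving vector of block $i$, define
$$c_t=\frac{\tn{x_t^\top Q^{(i-1)}}^2}{\tn{Q^{(i-1)}}^2},\qquad\hat c_t=\frac{\tn{x_t^\top Q^{(i-1)}\Xi_i}^2}{\tn{Q^{(i-1)}\Xi_i}^2},$$
and keep it if $\hat c_t\le1$. Let $C_i$ be the sum of $x_tx_t^\top$ over the kept vectors of block $i$, and set $Q^{(i)}(z)=(\Id+z\eta C_i)Q^{(i-1)}(z)$. We store only the polynomials $Q^{(i-1)}\Xi_{i'}$ for $i'\ge i$ and accumulate their increments as vectors are kept. Since $Q^{(i-1)}$ is independent of $\Xi_i$, \eqref{eq:sketch} gives $c_t/4\le\hat c_t\le4c_t$.

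Let $S$ be the set kept over all blocks. We \emph{accept} $v$ if
$$W\triangleq(n-|S|)+\sum_{t\in S}\hat c_t\le6v.$$
The largest $v$ is always accepted, since $W\le n$. The output is $\sum_{t\in S}x_t$ for the smallest accepted value $\hat v$.

\emph{Acceptance bounds the second moment.} By Lemma~\ref{lem:coarse}, $\eta\|C_i\|\le1/\sqrt B$. Expanding the square and using the Cauchy--Schwarz inequality,
$$\tn{Q^{(i)}}^2\le\tn{Q^{(i-1)}}^2+3\eta\,\tn{C_i^{1/2}Q^{(i-1)}}^2=\tn{Q^{(i-1)}}^2\Big(1+3\eta\sum_{t\in S\cap\text{block }i}c_t\Big).$$
If $v$ is accepted, it follows that $\tn{Q^{(B)}}^2\le Ke^{72\eta v}$. For a unit vector $u$, the coefficients of $f(z)=u^\top Q^{(B)}(z)u$ are thus at most $2^k$ for an integer $1\le k\le q+52\eta v$. Each $C_i$ is symmetric, so $|f(\mathrm iy)|\le(1+y^2/B)^{B/2}\le2$ for $|y|\le1/2$. Lemma~\ref{lem:poly}(b) gives
$$\sum_{t\in S}\ip{u}{x_t}^2=\frac{f'(0)}{\eta}\le\frac{6q}{\eta}+312v=318v.$$

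\emph{Every $v\ge v_*\triangleq\max\{b,V\}$ is accepted.} Let $\mathcal G=\{t:x_t=x_t^\circ\}$. Its part in each block is tame, so Lemma~\ref{lem:coarse} discards at most $b$ of its elements in all. Each index contributes at most $1$ to $W$. Each survivor contributes at most $\hat c_t\le4c_t$, and the $c_t$ sum to at most $V/B$ over the part of $\mathcal G$ in each block. Hence $W\le2b+4V\le6v$.

\emph{The error.} If $v_*<1/8$, then $x=x^\circ$ and $\hat v=1/8$. So $W<1$, nothing is discarded, and the output is exact. Otherwise $\hat v\le2v_*$. The error equals $\sum_{t\in S\setminus\mathcal G}x_t-\sum_{t\notin S\cap\mathcal G}x_t^\circ$, and these sums have at most $b$ and $b+6\hat v$ terms. By the Cauchy--Schwarz inequality its norm is at most
$$\sqrt{318\,b\hat v}+\sqrt{(b+6\hat v)V}\le(\sqrt{636}+\sqrt{13})\,v_*\le30v_*.$$
This proves Lemma~\ref{lem:clip}.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}.} Take $\theta_{\rm init}=0$. It suffices to prove the bound separately for $\eps_0$ and for $\tau D/T$. The first construction is the standard rare-event example of robust statistics; a bound of this type for corrupted rewards appears in~\cite{maity}.

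\emph{Corruption and delays.} Suppose $\eps_0>0$. Let the $X_t$ be independent Bernoulli variables with mean $p_0=\eps_0/8$. If $\eps T\ge\bd$, the adversary zeroes each message with $X_t=1$ while its budget lasts. Otherwise it withholds these messages forever, again while its budget lasts. With probability at least $3/4$, there are at most $\eps_0T/2\le\max\{\eps T,\bd\}$ such messages. On that event, two instances that agree at $X=0$ look identical to the learner.

Fix a unit vector $u$ and consider $g_\pm(\theta;X)=-\beta\theta\pm\sigma Xu/\sqrt{p_0}$. The roots are $\pm\sigma\sqrt{p_0}\,u/\beta$, and $\psi(\theta)=\beta\|\theta-\theta^*\|^2$. Second moments in every direction are at most $\sigma^2+\beta\psi(\theta)$, and $\|g_\pm(\theta;0)\|^2\le2\nu(\theta)^2$. So the assumptions hold. In one of the two instances, the error is at least $\sigma\sqrt{p_0}/\beta$ with probability at least $3/8$.

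If $\kappa\eps_0\ge8$, consider instead $g(\theta;X)=-(\beta/p_0)X(\theta-\theta^*)$ with $\theta^*=\pm R_0u$. Second moments are at most $(\beta/p_0)\psi(\theta)\le\ell\psi(\theta)$, and $g(\theta;0)=0$. The same argument gives error at least $R_0$.

\emph{Markovian sampling.} Here the adversary does nothing. Let $k=\lfloor D/8\rfloor$, $\mu^2=\tau/(18T)$, and $\iota\in\{\pm1\}^k$. Under $\pi$, let $X\in\{\pm1\}^k\subset\R^K$ have independent coordinates with mean $\mu\iota$. The chain starts from $\pi$. At each step it is redrawn from $\pi$ with probability $\min\{1,2/\tau\}$ and otherwise stays put. With $g(\theta;X)=-\beta\theta+\sigma X$, we have $\theta^*=\sigma\mu\iota/\beta$ and $\|g\|^2\le8k\nu(\theta)^2$, and all the assumptions hold.

Reveal the redraw times to the learner. The expected number of draws is at most $3T/\tau$, and flipping one sign of $\iota$ costs at most $3\mu^2$ in Kullback--Leibler divergence per draw. By Pinsker's inequality, the two laws are within $1/2$ in total variation. For uniformly random $\iota$, each sign is therefore misestimated with probability at least $1/4$. So at least $k/8$ signs are wrong with probability at least $1/7$, and each wrong sign adds at least $\sigma^2\mu^2/\beta^2$ to the squared error.\qed

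\end{document}
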